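\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\zint}{\mathbb{Z}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\ZVASS}{$\zint$-VASS}
\newcommand{\ZVASSr}{$\zint$-VASS$_{\text{R}}$}
\newcommand{\ZRM}{$\zint$-RM}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\BS}{\mathrm{BS}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{Integer Vector Addition Systems with\\ One Multiplicative Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For integer vector addition systems with states and resets, reachability and
coverability are inter-reducible and \NP-complete. Both are undecidable if all
counters can be multiplied by constants, and Haase and Halfon asked whether
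there is a decidable class in between. We show that a single multiplicative
counter separates the two problems. Reachability is undecidable already with
four counters, of which one can be doubled and three only admit additions.
More generally, every integer matrix with an eigenvalue of modulus greater than
one causes undecidability when it acts on one fixed block of counters, next to
a number of additive counters that depends only on the matrix. Coverability, in
contrast, remains \NP-complete when one fixed counter can be multiplied by
arbitrary integers given in binary and any number of further counters can be
reset. It is undecidable with two multiplicative and four additive counters.
\end{abstract}

\section{Introduction}

An integer vector addition system with states (\ZVASS) is a finite automaton
whose transitions add constants to a tuple of integer counters. Reachability
asks whether a given configuration can be reached from another one.
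Coverability only requires the final counter values to be at least the given
ones. Haase \& Halfon~\cite{HH14} proved that both problems are \NP-complete,
even if transitions can reset counters (\ZVASSr). They also observed that
reachability reduces to coverability, by maintaining a negated copy of every
counter. Because of this reduction, later work on affine extensions of \ZVASS\
has concentrated on reachability~\cite{BHMR21,BR21}.

A reset is a multiplication by zero. Thus \ZVASSr\ are the machines with
updates $\vec v\mapsto A\vec v+\vec b$ in which $A$ is diagonal with entries
$0$ and $1$. For arbitrary diagonal matrices the picture is very different. A
construction of Reichert encodes Post's correspondence problem into
reachability with two counters that are doubled independently, and hence into
coverability with four counters that can be doubled~\cite[Lemma~4]{HH14}. Haase
\& Halfon ask whether there is a decidable class of matrices between these two
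extremes~\cite[App.~A.2]{HH14}.

Reichert's construction builds two numbers at the same time and at different
speeds, so it needs two multiplicative counters. With just one counter,
reachability is \PSPACE-complete~\cite{FGH13,JK20}. The obvious candidate for
an intermediate class is therefore that of \ZVASSr\ in which one distinguished
counter can also be multiplied. It combines two decidable models, and they
interact only through the control states.

\subsubsection*{Our contribution.}
We determine how many multiplicative counters the results of~\cite{HH14}
tolerate. The answer is none for reachability and exactly one for coverability.
In the following table, the total number of counters is part of the input and
numbers are written in binary.
\begin{center}
\begin{tabular}{c|l|l}
multiplicative counters~ & ~reachability & ~coverability\\ \hline
$0$ & ~\NP-complete~\cite{HH14} & ~\NP-complete~\cite{HH14}\\
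$1$ & ~undecidable (Cor.~\ref{cor:small})~ & ~\NP-complete (Thm.~\ref{thm:np})\\
$2$ & ~undecidable~\cite{HH14} & ~undecidable (Cor.~\ref{cor:small})
\end{tabular}
\end{center}
The lower bound for reachability needs no resets, and the only matrix it uses
besides the identity is $\diag(2,1,1,1)$. It is an instance of
Theorem~\ref{thm:undec}, in which doubling is replaced by any integer matrix
with an eigenvalue of modulus greater than one. As a by-product, membership in
rational subsets of the group $\BS(1,m)\times\zint^3$ is undecidable for all
$m\ge2$. The upper bound for coverability holds although reachability sets need
not be semi-linear and shortest covering runs can be doubly exponentially long.
Together, the two results show that no computable reduction from reachability
to coverability preserves the number of multiplicative counters.

\subsubsection*{Related Work.}
The closest results are due to Blondin \emph{et al.}~\cite{BHMR21} and Blondin
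\& Raskin~\cite{BR21}. The former show that reachability is decidable if the
matrices generate a finite monoid, and they give a decidable and an undecidable
example among the infinite monoids with one generator. The latter show that
reachability is \NP-complete, \PSPACE-complete or undecidable for every class
of matrices that is closed under products, adding counters and renaming
counters. Closure under renaming makes an operation available on all counters
once it is available on one, so their trichotomy does not apply here.

Additive counters are often harmless. For instance, reachability stays in \NP\
when they are added to one non-negative counter~\cite{BCG26} or, with resets,
to commutative grammars~\cite{CHH18}. A counter that can be multiplied and
divided by $m$ corresponds to the Baumslag--Solitar group $\BS(1,m)$. Its
rational subset membership problem is decidable, as shown by Cadilhac,
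Chistikov \& Zetzsche~\cite{CCZ20}. Ganardi, Lohrey \& Zetzsche~\cite{GLZ23}
prove that \emph{systems} of exponent equations over this group are
undecidable. Read as a machine, such a system uses one multiplicative counter
per equation.

We borrow several techniques. Splitting an equation at a large gap between
exponents, and finding signs without computing values, are familiar from work
on lacunary polynomials~\cite{CKS99,Len99}. Our upper bound treats resets as
in~\cite{HH14} and uses linear path schemes, see \emph{e.g.}~\cite{BFGHM15}, as
well as the optimality equations of discounted control. Kawase, Makino \&
Seimi~\cite{KMS18} study how to order linear functions so as to maximize their
composition, in a setting without control states or further counters.

\section{Preliminaries}

This section fixes notation, defines the machines, and recalls a bound on
solutions of linear equations.

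\subsubsection*{General Notation.}
We write $[d]$ for $\{1,\dots,d\}$, $\vec v(i)$ for the $i$-th entry of a
vector, and $|\vec v|=\sum_i|\vec v(i)|$. The identity matrix of dimension $d$
is $I_d$, and $A\oplus B$ is the block diagonal matrix with blocks $A$ and $B$.
All inputs are encoded in binary.

\subsubsection*{Integer Register Machines.}
We use the model of~\cite{HH14} and attach the updates directly to the
transitions.
\begin{definition}
For $\mathfrak A\subseteq\zint^{d\times d}$, a \ZRM$(\mathfrak A)$ consists of
a finite set $Q$ of states and a finite set of transitions
$(p,A,\vec b,q)\in Q\times\mathfrak A\times\zint^d\times Q$. Such a transition
leads from the configuration $p(\vec v)$ to $q(A\vec v+\vec b)$, for every
$\vec v\in\zint^d$. The machine is a \emph{\ZVASSr\ with $s$ multiplicative
counters} if all its matrices have the form $\diag(a_1,\dots,a_d)$ with
$a_i\in\{0,1\}$ for $i>s$.
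\end{definition}
Given a machine and configurations $q(\vec v)$ and $q'(\vec v')$,
\emph{reachability} asks for a run from $q(\vec v)$ to $q'(\vec v')$.
\emph{Coverability} asks for a run from $q(\vec v)$ to some $q'(\vec w)$ with
$\vec w\ge\vec v'$ in every component.

\subsubsection*{Linear Diophantine Equations.}
We need the following consequence of Pottier's bounds.
\begin{lemma}[\cite{Pot91}]\label{lem:pottier}
For every integer system $M\vec n=\vec c$ in $r$ unknowns there are a number
$K$ of polynomial bit length and a set
$P\subseteq\{\vec h\in\nat^r: M\vec h=\vec 0,\ |\vec h|\le K\}$ with at most
$K$ elements such that every solution in $\nat^r$ has the form
$\vec n_0+\sum_{\vec h\in P}\lambda_{\vec h}\vec h$, where
$\lambda_{\vec h}\in\nat$ and $\vec n_0\in\nat^r$ is a solution with
$|\vec n_0|\le K$.
\end{lemma}

\section{Reachability with One Multiplicative Counter is Undecidable}
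\label{sec:reach}

A computation of a Turing machine is a word that is locally consistent with a
shifted copy of itself. If words are read as numbers, a shift is a
multiplication. We first record this in terms of polynomials. Let
$\Gamma=\{0,\dots,c\}$ with $c\ge1$. For a word
$w=(a_1,b_1)\cdots(a_N,b_N)$ over $\Gamma\times\Gamma$, put
\[
U_w=\sum_{i=1}^N a_iX^{N-i}\qquad\text{and}\qquad
V_w=\sum_{i=1}^N b_iX^{N-i}.
\]

\begin{lemma}\label{lem:shift}
Given $c$ and a finite automaton $\mathcal N$ over $\Gamma\times\Gamma$, it is
undecidable whether $\mathcal N$ accepts a word $w$ such that $V_w=X^nU_w$ for
some $0\le n<|w|$.
\end{lemma}
\begin{proof}
We reduce from the halting problem for one-tape Turing machines on the empty
input. Write configurations as words over $\Gamma\setminus\{0\}$, possibly
padded with blanks, that end with a separator occurring nowhere else. For words
$u,v$ of equal length, let $\langle u,v\rangle$ be the word with tracks $u$ and
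$v$. Let $\mathcal N$ accept all words
\[
\langle 0\cdots0,C_1\rangle\,\langle C_1',C_2\rangle\cdots
\langle C_{T-1}',C_T\rangle\,\langle C_T',0\cdots0\rangle\qquad(T\ge1)
\]
in which $C_1$ is initial, $C_{i+1}$ is a successor of $C_i'$ of the same
length, and $C_T'$ is halting. This language is effectively regular.

If the machine halts, pad all its configurations to a common length $n$ and
take $C_i'=C_i$. Then $V_w=X^nU_w$ and $n<|w|$. Conversely, $V_w=X^nU_w$
implies that the two tracks agree after deleting all zeros. The separators then
give $C_i'=C_i$ for all $i$, so the machine halts.\qed
\end{proof}

The difficulty is that a counter cannot be copied. What can be copied is the
number of times a loop is taken: two additive counters can force three loops to
add the same amount $\kappa$ to the multiplicative counter. Two of these loops
produce $\kappa$ and a shift of $\kappa$. The remaining one serves to check
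that $\kappa$ has small digits, which rules out carries. This gives two
equations, whereas the counter is tested only once. A third additive counter
therefore inserts so many multiplications between the equations that an error
in the first cannot be cancelled by the second. For doubling, read the
following proof with $A=(2)$, $\lambda=2$ and $d=e=1$.

\begin{theorem}\label{thm:undec}
Let $A\in\zint^{d\times d}$ have an eigenvalue $\lambda\in\mathbb C$ with
$|\lambda|>1$, and let $e$ be the degree of $\lambda$ over $\rat$. Then
reachability in \ZRM$(\{I_{d+2e+1},\,A\oplus I_{2e+1}\})$ is undecidable.
\end{theorem}
\begin{proof}
Let $\mu\in\zint[X]$ be the monic minimal polynomial of $\lambda$. The integer
matrix $\mu(A)$ is singular, so $\mu(A)\vec u=\vec 0$ for some non-zero
$\vec u\in\zint^d$. As $\mu$ is irreducible, a polynomial $f$ satisfies
$f(A)\vec u=\vec 0$ precisely if $\mu$ divides $f$. Hence
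$f(\lambda)\mapsto f(A)\vec u$ is a well-defined injective additive map
$\zint[\lambda]\to\zint^d$, and it turns multiplication by $\lambda$ into
multiplication by $A$.

The first $d$ counters thus implement a register $\xi$ over $\zint[\lambda]$
that supports adding constants and multiplying by $\lambda$. The other counters
implement additive registers $\eta_1,\eta_2$ over
$\zint[\lambda]\cong\zint^e$ and $g$ over $\zint$.

Let $c$ and $\mathcal N$ be as in Lemma~\ref{lem:shift}, and let
$\Omega=\{\pm1,\pm\lambda,\dots,\pm\lambda^{e-1}\}$. Compute
\begin{itemize}
\item a positive power $\theta$ of $\lambda$ with $|\theta|\ge c+1$;
\item an integer $H\ge\max(2,c)$ that bounds the moduli of all conjugates of
$\theta^2$ and of the elements of $\Omega$; and
\item a positive integer $s$ with $|\theta|^s>H^{2e}$.
\end{itemize}
The machine starts with all registers zero, increments $g$ once, and then runs
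through five phases. Each loop may be taken any number of times, and
$a\in\Gamma$ and $\omega\in\Omega$ are chosen anew in each iteration.
\begin{enumerate}
\item Loop: $\xi\gets\theta^2\xi-a$, and increment $g$.
\item Loop: add $\omega$ to each of $\xi,\eta_1,\eta_2$, and increment $g$.
\item Loop: $\xi\gets\theta^s\xi$, and decrement $g$.
\item Simulate an accepting run of $\mathcal N$. For each letter $(a,b)$ read,
execute $\xi\gets\theta\xi-b$ and then $\xi\gets\theta\xi-a$. For exactly one
position of the word, run between these two instructions the loop that adds
$\omega$ to $\xi$ and subtracts it from $\eta_1$.
\item Loop: add $\omega$ to $\xi$ and subtract it from $\eta_2$.
\end{enumerate}
Each instruction is a chain of transitions with the two permitted matrices. We
ask whether Phase~5 can end with all registers zero.

After Phase~2 we have $\eta_1=\eta_2=\kappa$ and $\xi=D_1$, where
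\[
D_1=\kappa-R(\theta^2).
\]
Here $\kappa$ can be any element of $\zint[\lambda]$, and $R$ can be any
polynomial with coefficients in $\Gamma$. Let $\ell\ge1$ be the value of $g$ at
this point. The registers $g,\eta_1,\eta_2$ end at zero if, and only if,
Phase~3 has $\ell$ iterations and the loops in Phases~4 and~5 each add $\kappa$
in total. Suppose this is so. Let $w$ be the word read, let $N=|w|$, and let
$N-n$ be the position chosen in Phase~4, so that $0\le n<N$. The final value of
$\xi$ is
\[
\theta^{s\ell+2N}D_1+D_2,\quad\text{where}\quad
D_2=\kappa(1+\theta^{2n+1})-U_w(\theta^2)-\theta V_w(\theta^2).
\]
If $V_w=X^nU_w$, the choice $R=U_w$ and $\kappa=U_w(\theta^2)$ gives
$D_1=D_2=0$, and the target is reached.

Conversely, suppose that $\theta^{s\ell+2N}D_1+D_2=0$. Since
$|\kappa|\le(\ell-1)H$ and $|\theta|\ge c+1$, we have
\[
|D_2|\le\bigl(2(\ell-1)H+1\bigr)|\theta|^{2N}\le H^{2\ell}|\theta|^{2N}.
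\]
Under each of the $e$ embeddings of $\rat(\lambda)$ into $\mathbb C$, the
number $D_1$ is a sum of fewer than $\ell$ terms of modulus at most $H^\ell$,
so it has modulus at most $H^{2\ell}$. If $D_1\ne0$, the product of these $e$
images is a non-zero integer, and therefore $|D_1|\ge H^{-2\ell(e-1)}$. It
follows that $|\theta|^{s\ell}\le H^{2e\ell}$, contrary to the choice of $s$.

Hence $D_1=D_2=0$, which means that $\theta$ is a root of
\[
\bigl(R(X^2)-U_w(X^2)\bigr)+X\bigl(X^{2n}R(X^2)-V_w(X^2)\bigr).
\]
The coefficients of this polynomial are integers between $-c$ and $c$. All
roots of a non-zero polynomial of this kind have modulus less than $c+1$, so
the polynomial is zero. Its even part gives $R=U_w$, and its odd part then
gives $V_w=X^nU_w$.\qed
\end{proof}

\begin{corollary}\label{cor:small}
Let $m\in\zint$ with $|m|\ge2$. Reachability in
\ZRM$(\{I_4,\diag(m,1,1,1)\})$ and coverability in
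\ZRM$(\{I_6,\diag(m,m,1,1,1,1)\})$ are undecidable.
\end{corollary}
\begin{proof}
The first claim is the case $A=(m)$. For the second, extend that machine by
counters holding $-\xi$ and $-(\eta_1+\eta_2+g)$. All six counters are
non-negative precisely when all of them are zero.\qed
\end{proof}

This settles reachability for diagonal operations on any fixed block of
counters of a \ZVASSr.
\begin{corollary}
Fix a set $\mathfrak A$ of diagonal integer $d\times d$ matrices containing
$I_d$. Consider machines whose matrices are $A\oplus D$, with $A\in\mathfrak A$
and $D$ diagonal over $\{0,1\}$ of arbitrary dimension. Reachability is
\NP-complete if all matrices in $\mathfrak A$ have entries in $\{-1,0,1\}$, and
undecidable otherwise.
\end{corollary}
\begin{proof}
In the first case, keep a sign for each of the first $d$ counters in the
control state, and flip the sign instead of negating the counter. This gives a
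\ZVASSr\ that is larger by the constant factor $2^d$, so~\cite{HH14} applies.
In the second case, use Theorem~\ref{thm:undec} with $e=1$.\qed
\end{proof}

For $m\ge2$, the group $\BS(1,m)$ consists of the maps $x\mapsto m^ix+b$ with
$i\in\zint$ and $b\in\zint[1/m]$. The rational subset membership problem of a
group asks whether a given finite automaton over its generators and their
inverses accepts a word representing a given element.
\begin{corollary}
For $m\ge2$, rational subset membership in $\BS(1,m)\times\zint^3$ is
undecidable. Consequently, decidability of this problem is not preserved under
direct products with $\zint$.
\end{corollary}
\begin{proof}
The group acts on $\zint[1/m]\times\zint^3$, and the stabilizer of $\vec 0$ is
generated by $t\colon x\mapsto mx$. In the machine built for $A=(m)$, the maps
computed along paths from the initial to the final state form a rational subset
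$S$. The target is reachable precisely if the rational set
$S\cdot\langle t\rangle$ contains the identity. The last claim follows because
the problem is decidable for $\BS(1,m)$~\cite{CCZ20}.\qed
\end{proof}

\section{Coverability with One Multiplicative Counter is in \NP}
\label{sec:cover}

We now prove that the second multiplicative counter in
Corollary~\ref{cor:small} is necessary.

\begin{theorem}\label{thm:np}
Coverability for \ZVASSr\ with one multiplicative counter is \NP-complete, with
the dimension and the multipliers being part of the input.
\end{theorem}

Hardness holds already for \ZVASS~\cite{HH14}. For membership, we cannot simply
guess how often each transition is used. Start with the values $(-1,-2^n)$, and
let a loop $(x,z)\mapsto(2x,z+1)$ be followed, in a second state, by a loop
$(x,z)\mapsto(x+1,z)$. Covering $(0,0)$ takes at least $2^{2^n}$ steps.

We proceed in three steps. We make all multipliers positive, we rearrange a
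covering run into polynomially many iterated cycles, and we show that suitable
iteration counts can be found on a ray that has a short description.

\subsubsection*{Removing Resets and Signs.}
Add a new initial transition that adds the source vector and a new final
transition that subtracts the target vector. On the new final state, add loops
that decrement the counters $2,\dots,d$. We then look for a run from $\vec 0$
that ends with the first counter non-negative and all others zero.

Let $Z(t)\subseteq[d]$ be the set of counters reset by a transition $t$. Along
a run, the sets of counters that are still going to be reset form a chain
$S_0\supsetneq\dots\supsetneq S_k=\emptyset$ with $k\le d$. Guess this chain
and take one copy of the states for each of its members. Let $t$ lead from copy
$S$ to copy $S'$ whenever $S=S'\cup Z(t)$. There it leaves the counters in $S'$
unchanged, and on the others it acts as before, with every multiplier $0$
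replaced by $1$. By induction along a run, the counters in the current set are
zero and the others have their original values. We start in copy $S_0$ and end
in copy $\emptyset$.

Next, take a copy for each $\sigma\in\{-1,1\}$, in which the first counter $x$
is stored as $\sigma x$. An update $x\mapsto ax+b$ leads from $\sigma$ to
$\sigma'=\sigma\operatorname{sgn}(a)$ and becomes $x\mapsto|a|x+\sigma'b$. We
guess the initial sign and require the final sign to be $1$.

We are left with a directed multigraph $(Q,E)$ of polynomial size. Each edge
$e$ carries a map $x\mapsto a_ex+b_e$ with integers $a_e\ge1$ and $b_e$, and a
vector $\vec z_e$. A path $\pi$ computes a map $x\mapsto a_\pi x+b_\pi$ and has
a total vector $\vec z_\pi$. We must decide whether two given states are joined
by a path $\pi$ with
\begin{equation}\label{eq:goal}
\vec z_\pi=\vec 0\qquad\text{and}\qquad b_\pi\ge0.
\end{equation}

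\subsubsection*{Rearranging Paths.}
A \emph{rearrangement} of $\pi$ is a path with the same end points that uses
every edge equally often. It has the same $a_\pi$ and $\vec z_\pi$, but $b_\pi$
may change. The \emph{width} of $\pi$ is the least value of
$|\gamma_1|+\dots+|\gamma_r|$ over all factorizations
$\pi=\gamma_1^{n_1}\cdots\gamma_r^{n_r}$. The following fact is standard.

\begin{lemma}\label{lem:comm}
Every path has a rearrangement of width at most $|Q|(|Q|+|E|)$.
\end{lemma}
\begin{proof}
Cut the path at the first visit of each state, and delete cycles inside the
pieces for as long as possible. What remains has at most $|Q|^2$ edges and
visits the same states. The deleted edges form a circulation, which is a sum of
multiples of at most $|E|$ simple cycles. Insert the corresponding powers at
suitable states.\qed
\end{proof}

We need such a rearrangement that does not decrease $b_\pi$. Early additions
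are amplified by all later multiplications. A best rearrangement must therefore
make optimal moves of a discounted control problem, for as long as it has
enough edges left to make them. The order of such moves turns out not to
matter.

\begin{lemma}\label{lem:flat}
Every path $\pi$ has a rearrangement $\pi'$ with $b_{\pi'}\ge b_\pi$ whose
width is bounded by a fixed polynomial in the size of the labelled graph.
\end{lemma}
\begin{proof}
Call a path \emph{additive} if all its edges have multiplier $1$. We first
reduce to graphs without additive cycles.

Cut $\pi$ at the first and the last visit of each state. Suppose that a piece
has a non-empty additive factor $\gamma$ from some state $q$ to itself. Its
contribution to $b_\pi$ is $b_\gamma$ times the product of all later
multipliers. Move it to the cut at the first visit of $q$ if $b_\gamma\ge0$,
and to the cut at the last visit of $q$ otherwise. This does not decrease
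$b_\pi$. Repeat until no piece has such a factor. The paths collected at the at
most $2|Q|$ cuts are additive, so Lemma~\ref{lem:comm} rearranges them without
changing their maps.

Each remaining piece has fewer than $|Q|$ consecutive additive edges. It thus
lifts to the graph on $Q\times\{0,\dots,|Q|-1\}$ in which additive edges
increment the second component and all other edges set it to zero. This graph
has no additive cycle, and rearrangements in it project to rearrangements.

So assume that the graph has $\nu$ states and no additive cycle, and let
$W\ge2$ bound all $a_e$ and $|b_e|$. Every path $\rho$ then satisfies
$a_\rho\ge2^{\lfloor|\rho|/\nu\rfloor}$. For a finite or infinite path
$\rho=e_1e_2\cdots$, define
\[
\val(\rho)=\sum_i\frac{b_{e_i}}{a_{e_1}\cdots a_{e_i}}.
\]
We have $|\val(\rho)|\le B$ for $B=2\nu W$. For finite $\rho$, we also have
$\val(\rho)=b_\rho/a_\rho$ and
$\val(\rho\rho')=\val(\rho)+\val(\rho')/a_\rho$.

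Let $C$ be a non-empty strongly connected set of edges. For a state $p$ of $C$,
let $\opt(p)$ be the supremum of $\val$ over the infinite paths in $C$ that
start in $p$. Then $\opt(p)$ is the maximum of $(b_e+\opt(q))/a_e$ over the
edges $e\colon p\to q$ of $C$. Call an edge \emph{tight} if it attains this
maximum. Fixing one tight edge per state and following these edges from $p$
gives a path $\alpha\beta\beta\cdots$ with $|\alpha\beta|\le\nu$. Hence
\[
\opt(p)=\frac{b_\alpha+b_\beta/(a_\beta-1)}{a_\alpha},
\]
a rational number with denominator at most $W^\nu$. An edge that is not tight
therefore misses the maximum by at least $\varepsilon=W^{-2\nu-1}$. By
induction, every path $\rho$ in $C$ from $p$ to $q$ satisfies
\begin{equation}\label{eq:opt}
\val(\rho)+\opt(q)/a_\rho\le\opt(p).
\end{equation}
Equality holds if all its edges are tight. If its first edge is not tight, the
two sides differ by at least $\varepsilon$. Let $\ell$ be the least multiple of
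$\nu$ with $2^{\ell/\nu}>4B/\varepsilon$. It is polynomially bounded.

Replace $\pi$ by a rearrangement with maximal $b_\pi$, equivalently with
maximal $\val(\pi)$. Mark the last $\ell+\nu$ occurrences of every edge, or all
of them if there are fewer. This leaves at most $|E|(\ell+\nu)+1$ unmarked
segments. Each segment passes through the strongly connected components of its
own edge set one after the other. It thus consists of fewer than $\nu$ single
edges and at most $\nu$ factors with strongly connected edge sets. Consider
such a factor, with edge set $C$. Every edge of $C$ occurs at least $\ell+\nu$
times after it. We claim that all edges of the factor, except possibly the last
$\ell$, are tight for $C$.

Otherwise, some suffix $\rho$ of $\pi$ starts in a state $p$ with an edge that
is not tight, and has its first $\ell$ edges in $C$. Applying~\eqref{eq:opt} to
these $\ell$ edges gives
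\[
\val(\rho)\le\opt(p)-\varepsilon+2B\cdot2^{-\ell/\nu}.
\]
Let $\gamma$ follow $\ell$ tight edges from $p$ and then return to $p$ along
fewer than $\nu$ edges of $C$. Removing the edges of $\gamma$ from the multiset
of edges of $\rho$ changes neither its support nor the difference between in-
and out-degree at any state. By Euler's theorem, $\rho$ has a rearrangement
$\gamma\rho'$. It satisfies
\[
\val(\gamma\rho')\ge\opt(p)-2B\cdot2^{-\ell/\nu}>\val(\rho),
\]
contrary to the maximality of $\pi$. This proves the claim.

Thus $\pi$ consists of polynomially many single edges and polynomially many
paths that are tight for some $C$. By the equality case of~\eqref{eq:opt}, all
rearrangements of a tight path compute the same map. It remains to apply
Lemma~\ref{lem:comm} to each tight path.\qed
\end{proof}

\subsubsection*{Choosing the Exponents.}
Consider now maps $f_j(x)=a_jx+b_j$ for $j\in[r]$, with integers $a_j\ge1$ and
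$b_j$, and an integer system $M\vec n=\vec c$. For $\vec n\in\nat^r$, put
\[
x_1(\vec n)=0,\qquad x_{j+1}(\vec n)=f_j^{\vec n(j)}(x_j(\vec n)),\qquad
F(\vec n)=x_{r+1}(\vec n).
\]
We look for a solution $\vec n\in\nat^r$ with $F(\vec n)\ge0$. Take $K$ and $P$
from Lemma~\ref{lem:pottier}, and enlarge $K$ so that it bounds all $a_j$ and
$|b_j|$. We use two observations.
\begin{enumerate}[(A)]
\item Apply $R$ of the maps, one after the other, to a number $x$. If
$x\ge KR$, the result is at least $x-KR$. If $x\le-KR$, it is at most $x+KR$.
\item If $a_j\ge2$, then $f_j$ has the fixed point $\varphi_j=-b_j/(a_j-1)$,
and $f_j^n(x)=\varphi_j+a_j^n(x-\varphi_j)$. Moreover $|\varphi_j|\le K$, and
$|x-\varphi_j|\ge1/K$ for every integer $x\ne\varphi_j$.
\end{enumerate}
A \emph{certificate} is a pair $(\vec m,\vec h)\in\nat^r\times\nat^r$ such that
$M\vec m=\vec c$, $M\vec h=\vec 0$, and $F(\vec m+\mu\vec h)\ge0$ for all
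sufficiently large $\mu\in\nat$. We allow $\vec h=\vec 0$.

\begin{lemma}\label{lem:check}
Whether a given pair is a certificate is decidable in polynomial time.
\end{lemma}
\begin{proof}
The linear equations are checked directly. Then, for $j=1,2,\dots$, we maintain
integers $y,u$ with $x_j(\vec m+\mu\vec h)=y\mu+u$ for all $\mu$. Initially
$y=u=0$.
\begin{itemize}
\item If $a_j=1$, add $\vec h(j)b_j$ to $y$ and $\vec m(j)b_j$ to $u$.
\item If $a_j\ge2$ and $\vec h(j)=0$, replace $y$ by $a_j^{\vec m(j)}y$ and $u$
by $f_j^{\vec m(j)}(u)$.
\item If $a_j\ge2$ and $\vec h(j)>0$, compare $(y,u)$ with $(0,\varphi_j)$
lexicographically. Continue if they are equal, accept if $(y,u)$ is larger, and
reject if it is smaller.
\end{itemize}
Stopping is correct in the last case. By~(B), $x_{j+1}$ then grows
exponentially in $\mu$ with the corresponding sign, and by~(A) the linearly
many remaining steps cannot change that sign. If we pass $j=r$, we accept
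precisely if $(y,u)\ge(0,0)$ lexicographically.

The numbers $y$ and $u$ are only compared with numbers of modulus at most $K$.
They are only subjected to multiplications by positive integers and to
additions of total modulus at most $K(|\vec m|+|\vec h|)$. Once one of them
exceeds $K(|\vec m|+|\vec h|+1)$ in modulus, we may thus replace it by $+\infty$
or $-\infty$. By~(B), each of the iterations in the second case is either
stationary or passes this bound after polynomially many steps.\qed
\end{proof}

\begin{lemma}\label{lem:cert}
If some solution $\vec n\in\nat^r$ satisfies $F(\vec n)\ge0$, then there is a
certificate $(\vec m,\vec h)$ with $|\vec m|,|\vec h|\le14K^6$.
\end{lemma}
\begin{proof}
Let $\Lambda=7K^4$, so that $2^L\ge L^2\ge7K^4L$ for all $L\ge\Lambda$. Write
$\vec n=\vec n_0+\sum_{\vec h\in P}\lambda_{\vec h}\vec h$ as in
Lemma~\ref{lem:pottier}, and truncate the coefficients:
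\[
\vec m=\vec n_0+\sum_{\vec h\in P}\min(\lambda_{\vec h},\Lambda)\,\vec h,
\qquad H=\{\vec h\in P:\lambda_{\vec h}>\Lambda\}.
\]
Then $\vec m$ is a solution with $|\vec m|\le2K^2\Lambda=14K^6$, and
$\vec n=\vec m+\sum_{\vec h\in H}\mu_{\vec h}\vec h$ with
$\mu_{\vec h}=\lambda_{\vec h}-\Lambda>0$.

Call an index $j$ \emph{long} if $a_j\ge2$ and $\vec h(j)>0$ for some
$\vec h\in H$. In this case $\vec m(j)\ge\Lambda$. Let $j_1<\dots<j_k$ be the
long indices, and put $j_0=0$, $j_{k+1}=r+1$ and $\varphi_{r+1}=0$. For
$t\in[k+1]$, the $t$-th \emph{stretch} consists of the indices strictly between
$j_{t-1}$ and $j_t$.

Consider exponent vectors
$\vec m+\sum_{\vec h\in H}\alpha_{\vec h}\vec h\in\nat^r$ with
$\alpha_{\vec h}\in\zint$. Within a stretch, they differ from $\vec m$ only in
the exponents of translations. Hence there are integers $y_t(\vec h)$,
independent of the $\alpha_{\vec h}$, such that the $t$-th stretch computes the
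same map as for $\vec m$, plus the constant
$\sum_{\vec h\in H}\alpha_{\vec h}y_t(\vec h)$.

Call $t\in[k]$ \emph{idle} if $x_{j_t}(\vec m)=\varphi_{j_t}$ and
$y_t(\vec h)=0$ for all $\vec h\in H$. Let $i$ be the least element of $[k]$
that is not idle, and $i=k+1$ if there is none. For all the exponent vectors
considered, the maps at $j_1,\dots,j_{i-1}$ are applied to their fixed points.
Therefore
\begin{equation}\label{eq:lin}
x_{j_i}\Bigl(\vec m+\sum_{\vec h\in H}\alpha_{\vec h}\vec h\Bigr)
=x_{j_i}(\vec m)+\sum_{\vec h\in H}\alpha_{\vec h}y_i(\vec h).
\end{equation}
The \emph{lead} of $\vec h\in H$ is the first non-zero entry, if there is one,
of the sequence
\[
y_i(\vec h),\ -\vec h(j_i),\ y_{i+1}(\vec h),\ -\vec h(j_{i+1}),\ \dots,\
y_{k+1}(\vec h).
\]

\emph{Case 1: some $\vec h\in H$ has a positive lead.} The lead is then some
$y_t(\vec h)\ge1$, and
$x_{j_t}(\vec m+\mu\vec h)=x_{j_t}(\vec m)+\mu y_t(\vec h)$. If $t=k+1$, then
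$(\vec m,\vec h)$ is a certificate. Otherwise (B) gives
$x_{j_t+1}(\vec m+\mu\vec h)\ge2^\Lambda\mu-O(1)$ as $\mu\to\infty$, whereas
$K|\vec m+\mu\vec h|\le K^2\mu+O(1)$. Since $2^\Lambda>K^2$, the pair
$(\vec m,\vec h)$ is a certificate by~(A).

In the remaining cases no lead is positive. In particular, $y_i(\vec h)\le0$
for all $\vec h\in H$. If $i=k+1$, then $F(\vec m)\ge F(\vec n)\ge0$
by~\eqref{eq:lin}, and $(\vec m,\vec 0)$ is a certificate. So let $i\le k$.

\emph{Case 2: $x_{j_i}(\vec m)\ge\varphi_{j_i}$.} If the inequality is strict,
let $\vec m'=\vec m$. Otherwise, as $i$ is not idle, some $\vec h\in H$ has
$y_i(\vec h)<0$, and we let $\vec m'=\vec m-\vec h$. In both cases $\vec m'$ is
a solution with $x_{j_i}(\vec m')>\varphi_{j_i}$ and
$\vec m'(j_i)\ge\Lambda-1$. By~(B),
\[
x_{j_i+1}(\vec m')\ge2^{\Lambda-1}/K-K\ge2K^3\Lambda\ge K|\vec m'|.
\]
By~(A), $(\vec m',\vec 0)$ is a certificate.

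\emph{Case 3: $x_{j_i}(\vec m)<\varphi_{j_i}$.} We show that the counter never
recovers, so that this case cannot occur. Let $s_t$ be the sum of the
$\mu_{\vec h}$ over those $\vec h\in H$ whose lead is at the position of
$y_t(\vec h)$ or earlier. We prove by induction that
\begin{equation}\label{eq:debt}
\varphi_{j_t}-x_{j_t}(\vec n)\ge(1+s_t)/K\qquad\text{for } i\le t\le k+1.
\end{equation}
For $t=k+1$ this contradicts $F(\vec n)\ge0$.

For $t=i$, the claim follows from~\eqref{eq:lin} and~(B). Assume it for some
$t\le k$, and put $L=\vec n(j_t)\ge\Lambda$ and $D=K^3L(1+s_t)$. By~(B),
\[
x_{j_t+1}(\vec n)\le K-2^L(1+s_t)/K\le K-7D.
\]
Let $H'$ consist of those $\vec h\in H$ whose lead comes before the position of
$y_{t+1}(\vec h)$. Each $\vec h$ whose lead is at the position of
$-\vec h(j_t)$ contributes at least $\mu_{\vec h}$ to $L$. Hence
$\sum_{\vec h\in H'}\mu_{\vec h}\le s_t+L$, and the vector
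$\vec m'=\vec m+\sum_{\vec h\in H'}\mu_{\vec h}\vec h$ satisfies
\[
K|\vec m'|\le2K^3\Lambda+K^2(s_t+L)\le3D.
\]
By~(A), stretch $t+1$ with the exponents $\vec m'$ maps $x_{j_t+1}(\vec n)$ to
at most $K-4D$.

Every $\vec h\in H\setminus H'$ has $y_{t+1}(\vec h)\le0$, since no lead is
positive. Let $s'$ be the sum of the $\mu_{\vec h}$ over those of them with
$y_{t+1}(\vec h)<0$. Passing from $\vec m'$ to $\vec n$ lowers the result of
the stretch by at least $s'$, so $x_{j_{t+1}}(\vec n)\le K-4D-s'$. As
$s_{t+1}\le s_t+L+s'$, we conclude that
\[
\varphi_{j_{t+1}}-x_{j_{t+1}}(\vec n)\ge4D-2K+s'\ge2D+s'\ge1+s_{t+1}.
\]
This proves~\eqref{eq:debt}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:np}]
After removing resets and signs, guess a path $\gamma_1\cdots\gamma_r$ between
the two given states, together with its factorization, whose length is at most
the bound of Lemma~\ref{lem:flat}. Let $f_j$ be the map of $\gamma_j$; its
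coefficients have polynomial bit length. Let $M\vec n=\vec c$ express that
$\sum_j\vec n(j)\vec z_{\gamma_j}=\vec 0$, and that $\vec n(j)=1$ whenever
$\gamma_j$ is not closed. Guess a pair within the bound of
Lemma~\ref{lem:cert}, and accept if it is a certificate. By
Lemma~\ref{lem:check}, this takes polynomial time.

A certificate yields a solution $\vec n$ with $F(\vec n)\ge0$, and then
$\gamma_1^{\vec n(1)}\cdots\gamma_r^{\vec n(r)}$ is a path
satisfying~\eqref{eq:goal}. Conversely, if some path satisfies~\eqref{eq:goal},
then so does one of polynomial width by Lemma~\ref{lem:flat}, and
Lemma~\ref{lem:cert} provides a certificate for its factorization.\qed
\end{proof}

\begin{remark}
With $F(\vec n)=0$ in place of $F(\vec n)\ge0$, choosing the exponents is
undecidable. By a theorem of Pheidas~\cite{Phe87}, solvability over $\nat$ is
undecidable for systems of linear equations and constraints $v=2^tu$. For each
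such constraint, double the counter $u+v$ times, increment it $u$ times, double
it $t$ times and decrement it $v$ times. This maps $x$ to $2^{u+v+t}x+2^tu-v$.
Since $|2^tu-v|<2^{u+v+t}$, the result is zero precisely if $x=0$ and $v=2^tu$.
The composition of these maps thus checks all constraints at once, and the
linear equations go into $M\vec n=\vec c$.
\end{remark}

\section{Concluding Remarks}

We have located the limits of the \NP\ upper bounds for \ZVASSr\ in terms of
the number of multiplicative counters. The bound for reachability does not
survive one counter that can be doubled, even in dimension four. The bound for
coverability survives one counter with arbitrary multipliers, but not two
counters that are doubled simultaneously.

We do not know whether the three additive counters in
Corollary~\ref{cor:small} are necessary. The matrix $\diag(2,1)$ already
expresses, for given $a$ and $b$, whether $2^m-b=k(2^n-a)$ has a solution in
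natural numbers with $m\ge n$. We also leave open coverability for
$\diag(2,3)\oplus I_d$, and reachability for $A\oplus I_d$ when $A$ has
infinitely many powers but no eigenvalue of modulus greater than one.

\begin{thebibliography}{99}

\bibitem{BCG26}
C.~Bizi\`ere, W.~Czerwi\'nski, R.~Guttenberg, J.~Leroux, V.~Michielini,
{\L}.~Orlikowski, A.~Puch, and H.~Sinclair-Banks.
Reachability in VASS extended with integer counters.
In \emph{LICS}, 2026. arXiv:2603.05221.

\bibitem{BFGHM15}
M.~Blondin, A.~Finkel, S.~G\"oller, C.~Haase, and P.~McKenzie.
Reachability in two-dimensional vector addition systems with states is
PSPACE-complete. In \emph{LICS}, 2015.

\bibitem{BHMR21}
M.~Blondin, C.~Haase, F.~Mazowiecki, and M.~Raskin.
Affine extensions of integer vector addition systems with states.
\emph{Log. Methods Comput. Sci.}, 17(3), 2021.

\bibitem{BR21}
M.~Blondin and M.~Raskin.
The complexity of reachability in affine vector addition systems with states.
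\emph{Log. Methods Comput. Sci.}, 17(3), 2021.

\bibitem{CCZ20}
M.~Cadilhac, D.~Chistikov, and G.~Zetzsche.
Rational subsets of Baumslag--Solitar groups. In \emph{ICALP}, 2020.

\bibitem{CHH18}
D.~Chistikov, C.~Haase, and S.~Halfon.
Context-free commutative grammars with integer counters and resets.
\emph{Theor. Comput. Sci.}, 735, 2018.

\bibitem{CKS99}
F.~Cucker, P.~Koiran, and S.~Smale.
A polynomial time algorithm for Diophantine equations in one variable.
\emph{J. Symb. Comput.}, 27, 1999.

\bibitem{FGH13}
A.~Finkel, S.~G\"oller, and C.~Haase.
Reachability in register machines with polynomial updates.
In \emph{MFCS}, 2013.

\bibitem{GLZ23}
M.~Ganardi, M.~Lohrey, and G.~Zetzsche.
Knapsack and the power word problem in solvable Baumslag--Solitar groups.
\emph{Int. J. Algebra Comput.}, 33, 2023.

\bibitem{HH14}
C.~Haase and S.~Halfon.
Integer vector addition systems with states.
In \emph{RP}, LNCS 8762, pages 112--124, 2014. Full version: arXiv:1406.2590.

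\bibitem{JK20}
S.~Jaax and S.~Kiefer.
On affine reachability problems. In \emph{MFCS}, 2020.

\bibitem{KMS18}
Y.~Kawase, K.~Makino, and K.~Seimi.
Optimal composition ordering problems for piecewise linear functions.
\emph{Algorithmica}, 80, 2018.

\bibitem{Len99}
H.~W. Lenstra, Jr.
Finding small degree factors of lacunary polynomials.
In \emph{Number Theory in Progress}, vol.~1. De Gruyter, 1999.

\bibitem{Phe87}
T.~Pheidas.
An undecidability result for power series rings of positive characteristic.
\emph{Proc. Amer. Math. Soc.}, 99, 1987.

\bibitem{Pot91}
L.~Pottier.
Minimal solutions of linear Diophantine systems: bounds and algorithms.
In \emph{RTA}, 1991.

\end{thebibliography}

\end{document}
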